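# A SHORT PROOF OF THE BIAS FORMULAE FOR WAVELET DENSITY ESTIMATORS, WITH A CORRECTED REMAINDER

Claude

*Autonomous unpublished manuscript*

*Abstract:* The bias theorem of Huang (1999) for a localized projection kernel of order $m$ is derived from one Taylor identity. Expanding at the point of estimation gives the pointwise formula when $f^{(m)}$ is Hölder continuous with exponent $\alpha$. Letting the point of expansion run over the grid cell gives the integrated squared bias, with remainder $o(h^{2m})$, when $f^{(m)}$ is square integrable. The proof needs no Fourier analysis, no averaging theorem for periodic functions and no separate treatment of smoother densities.

The remainder $O(h^{2(m+\alpha)})$ originally stated for the integrated formula is shown to be false. Under the original assumptions, $o(h^{2m})$ is best possible.

*Key words and phrases:* Asymptotic bias, density estimation, periodic unfolding, projection kernel, Taylor's formula, wavelets.

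## 1. Introduction

Let $X_1,\ldots,X_n$ be a random sample from a density $f$, and let $\phi$ be a real scaling function with orthonormal integer translates. The linear wavelet estimator with bandwidth $h>0$ is

$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(x,X_i),\qquad K_h(x,y)=\frac1hK\Big(\frac xh,\frac yh\Big),$$

where $K(x,y)=\sum_{k\in Z}\phi(x-k)\phi(y-k)$. Its mean is $\mathcal P_hf(x)=\int K_h(x,y)f(y)\,dy$, and $\mathcal P_h$ is an orthogonal projection in $L_2(R)$. Integrals without limits are over $R$.

Our subject is Theorem 3.2 of Huang (1999). For a localized kernel of order $m$, and $f^{(m)}$ Hölder continuous with exponent $\alpha$, it states that

$$E\hat f(x)-f(x)=-\frac1{m!}f^{(m)}(x)\,b_m\Big(\frac xh\Big)h^m+O(h^{m+\alpha}),\tag{1.1}$$

and that, if also $f^{(m)}\in L_2(R)$,

$$\|E\hat f-f\|_2^2=\frac{b_{2m}}{(2m)!}\|f^{(m)}\|_2^2\,h^{2m}+\Delta_h(f)\tag{1.2}$$

with $\Delta_h(f)=O(h^{2(m+\alpha)})$. The periodic function $b_m$ and the constant $b_{2m}$ are defined in Section 2.

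**The stated bound on $\Delta_h(f)$ is false, so that clause cannot be proved.** We prove (1.1) as stated, with an explicit constant. We prove (1.2) with $\Delta_h(f)=o(h^{2m})$, without the Hölder condition and with no additional condition on the kernel. We then show that Huang's assumptions allow no better rate, whatever the kernel.

Formula (1.1) is a short Taylor argument, here as in Huang's article. The work lies in (1.2), which is said there to follow from (1.1). But a uniformly small error need not be small in $L_2(R)$, and the oscillating factor $b_m^2(x/h)$ has still to be averaged.

The leading terms are known in approximation theory. (See Sweldens and Piessens (1994) for pointwise expansions, Unser (1996) for the $L_2$ constant, and Beśka and Dziedziul (2018) for box splines.) The simplest general proof of the $L_2$ limit that we know has four steps:

1. Expand at $x$, and bound the remainder in $L_2$ for functions with an extra derivative.
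2. Average the periodic factor by the Fejér–Orlicz–Mazur theorem.
3. Establish the uniform bound $\|\mathcal P_hf-f\|_2\le ch^m\|f^{(m)}\|_2$.
4. Use that bound to pass from smooth functions to general $f$.

This route can be seen, for the detail projections of compactly supported wavelets, in Lemma 3.1 of Ćmiel, Dziedziul and Wolnik (2018), where the auxiliary results are taken from earlier work. Blu and Unser (1999) proceed instead through a Fourier error kernel and an estimate of the aliasing terms.

We replace the four steps by one inequality. The function $f$ is expanded at a point $z$ that moves over the cell containing $x$, independently of $x$. The leading term and the error bound are then both of the form "function of $z$ times function of the position of $x$ in its cell". Their $L_2$ norms factor exactly, and the triangle inequality finishes the proof.

The change of variables is the unfolding operator of homogenization theory (Cioranescu, Damlamian and Griso (2002)). Integrating over the center of a Taylor expansion is also a classical device (Dupont and Scott (1980)), and a related cell-by-cell argument for histograms is in Freedman and Diaconis (1981). Our contribution is the use of these devices to shorten the proof, together with the correction of the remainder.

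Section 2 fixes the assumptions and Section 3 contains the proof. Section 4 deduces the bias of the averaged shifted estimator. The counterexamples are in Section 5, and nothing earlier depends on them.

## 2. Preliminaries

The definition of $K$ and orthonormality give

$$K(x+1,y+1)=K(x,y),\qquad \int_0^1\|K(t,\cdot)\|_2^2\,dt=\int_0^1\sum_k\phi^2(t-k)\,dt=1.\tag{2.1}$$

The following conditions are those of Huang (1999).

**Definition 2.1.** The kernel has *order* $m\ge1$ if $\int K(x,y)y^\ell dy=x^\ell$ for $0\le\ell<m$, while

$$b_m(x)=x^m-\int K(x,y)y^m\,dy$$

is not almost everywhere zero. It is *localized* with exponent $\alpha>0$ if, for some constant $C$,

$$\int|K(x,x+u)|\,|u|^{m+\alpha}\,du\le C\quad\text{for all }x.\tag{2.2}$$

We write $f\in Lip^{m,\alpha}(R)$ if $f\in C^m(R)$ and $|f^{(m)}(x)-f^{(m)}(y)|\le A|x-y|^\alpha$ for some $A$ and all $x,y$.

Put

$$\beta=-\frac{b_m}{m!},\qquad \kappa=\|\beta\|_{L_2(0,1)},\qquad b_{2m}=(2m)!\,\kappa^2.$$

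For a polynomial $p$ of degree at most $m$, the derivative $p^{(m)}$ is a constant, and

$$\mathcal P_hp(x)-p(x)=h^m\,p^{(m)}\,\beta(x/h).\tag{2.3}$$

Indeed, for monomials this is Definition 2.1 rescaled. Taking $h=1$ and $p(y)=(y-x)^m$ gives

$$\beta(x)=\frac1{m!}\int K(x,x+u)\,u^m\,du.\tag{2.4}$$

Thus $\beta$ has period one, by (2.1).

## 3. Asymptotic Bias

The bias does not depend on $n$, so only $h\to0$ matters.

**Theorem 3.1.** *Let $K$ be a projection kernel of order $m$ satisfying (2.2) for some $\alpha>0$.*

(a) *If $f\in Lip^{m,\alpha}(R)$, then for all $x$ and all $h>0$,*

$$\Big|E\hat f(x)-f(x)+\frac1{m!}f^{(m)}(x)\,b_m\Big(\frac xh\Big)h^m\Big|\le\frac{AC}{m!}h^{m+\alpha}.$$

(b) *If $f^{(m-1)}$ is locally absolutely continuous and $f^{(m)}\in L_2(R)$, then as $h\to0$,*

$$\|E\hat f-f\|_2^2=\frac{b_{2m}}{(2m)!}\|f^{(m)}\|_2^2\,h^{2m}+o(h^{2m}).$$

**Proof.** Write $g=f^{(m)}$ and $e_h=\mathcal P_hf-f$. The difference between $f$ and its Taylor polynomial of degree $m$ at $z$ is

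$$R_z(y)=\int_z^y\frac{(y-s)^{m-1}}{(m-1)!}\,\big(g(s)-g(z)\big)\,ds.$$

Applying (2.3) to that polynomial, we get for any $x$ and $z$

$$e_h(x)-h^mg(z)\,\beta\Big(\frac xh\Big)=\int K\Big(\frac xh,\frac xh+u\Big)R_z(x+hu)\,du-R_z(x).\tag{3.1}$$

The bounds below also show that the integral converges absolutely.

(a) Take $z=x$. Then $R_x(x)=0$ and $|R_x(x+hu)|\le A|hu|^{m+\alpha}/m!$, so (2.2) gives the result.

(b) Let

$$\rho_h(z)=\int\frac{|g(z+hv)-g(z)|}{(1+|v|)^{1+\alpha}}\,dv.$$

Whenever $|y-z|\le hr$, we have

$$|R_z(y)|\le h^mr^{m-1}\int_{-r}^r|g(z+hv)-g(z)|\,dv\le h^m(1+r)^{m+\alpha}\rho_h(z).\tag{3.2}$$

For $z\in R$ and $0\le t<1$, take $x=h\lfloor z/h\rfloor+ht$ in (3.1). Since $|x-z|\le h$, we may use (3.2) with $r=1+|u|$ in the integral and with $r=1$ in the last term. By periodicity,

$$\big|h^{-m}e_h(h\lfloor z/h\rfloor+ht)-g(z)\beta(t)\big|\le\rho_h(z)M(t),\tag{3.3}$$

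where

$$M(t)=2^{m+\alpha}+\int|K(t,t+u)|(2+|u|)^{m+\alpha}du\le3^{m+\alpha}\big(1+\sqrt2\,\|K(t,\cdot)\|_2+C\big).$$

The last bound uses the Cauchy–Schwarz inequality on $|u|\le1$ and (2.2) on $|u|>1$. Hence $M\in L_2(0,1)$ by (2.1). Also $|\beta|\le M$ by (2.4), so $\kappa$ is finite.

Now take norms in $L_2(R\times(0,1))$. The first function in (3.3) has norm $h^{-m}\|e_h\|_2$, because

$$\int\!\!\int_0^1e_h^2(h\lfloor z/h\rfloor+ht)\,dt\,dz=\sum_kh\int_0^1e_h^2(hk+ht)\,dt=\|e_h\|_2^2.$$

The other two functions are products. The triangle inequality, followed by Minkowski's integral inequality for $\|\rho_h\|_2$, therefore gives

$$\Big|h^{-m}\|e_h\|_2-\kappa\|g\|_2\Big|\le\|M\|_{L_2(0,1)}\int\frac{\|g(\cdot+hv)-g\|_2}{(1+|v|)^{1+\alpha}}\,dv.\tag{3.4}$$

The numerator is at most $2\|g\|_2$, and it tends to zero for each $v$ because translation is continuous in $L_2$. By dominated convergence, $h^{-m}\|e_h\|_2\to\kappa\|g\|_2$. Squaring proves (b). ∎

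Inequality (3.4) also gives a rate when smoothness is measured in $L_2$. Suppose, in addition to the assumptions of (b), that $\|g(\cdot+s)-g\|_2\le B|s|^\gamma$ for all $s$, where $\gamma>0$, and that $K$ is localized with an exponent larger than $\gamma$. The right side of (3.4) is then $O(h^\gamma)$, so

$$\Delta_h(f)=O(h^{2m+\gamma}).\tag{3.5}$$

Spline and Daubechies kernels are localized with every exponent. For them, (3.5) holds with $\gamma=\alpha$ for every compactly supported $f\in Lip^{m,\alpha}(R)$.

## 4. Averaged Shifted Kernel Estimator

Huang's bias-reduced estimator $\hat f_{ASKE,q}$ uses the kernel $q^{-1}\sum_{\ell=0}^{q-1}K_h(x+\ell h/q,\,y+\ell h/q)$ in place of $K_h$. Its bias formula, Theorem 5.4 of Huang (1999), needs no second expansion.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1(a), for all $x$, $h>0$ and $q\ge1$,*

$$\Big|E\hat f_{ASKE,q}(x)-f(x)+\frac{f^{(m)}(x)}{m!}\,\frac{h^m}q\sum_{\ell=0}^{q-1}b_m\Big(\frac xh+\frac\ell q\Big)\Big|\le\frac{AC}{m!}h^{m+\alpha}.$$

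**Proof.** Apply Theorem 3.1(a) to the density $f(\cdot-\ell h/q)$ at the point $x+\ell h/q$, and average over $\ell$. ∎

## 5. Order of the Remainder

Let $0<\alpha\le1$. (For $\alpha>1$ the class $Lip^{m,\alpha}(R)$ consists of polynomials and contains no density.) We first show that the remainder in Theorem 3.1(b) cannot be improved under Huang's assumptions. The construction is of the standard gliding hump type.

**Proposition 5.1.** *Let $K$ be as in Theorem 3.1, and let $r(h)>0$ tend to zero as $h\to0$. There is a density $f\in Lip^{m,\alpha}(R)$, with $f^{(m)}\in L_2(R)$, for which $\Delta_h(f)$ is not $O(h^{2m}r(h))$, even along $h=2^{-j}$.*

**Proof.** Fix a $C^\infty$ function $\eta\ge0$, supported in $(0,1)$, with $\|\eta^{(m)}\|_2=1$. For integers $N\ge1$ put

$$w_N(x)=N^{-m-1}\sum_{k=0}^{N^3-1}\eta(Nx-k).$$

The derivatives of $w_N$ of orders $0,\ldots,m+1$ are bounded uniformly in $N$, and

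$$\|w_N\|_1=N^{1-m}\|\eta\|_1,\qquad\|w_N\|_2=N^{-m}\|\eta\|_2,\qquad\|w_N^{(m)}\|_2=1.$$

Let $f=\sum_{j\ge1}2^{-j}w_{N_j}(\cdot-s_j)$, where each shift $s_j$ puts the support of the $j$th term to the right of the earlier ones. Denote the partial sums by $f_J$. For any choice of the $N_j$, the function $f$ is nonnegative, integrable and in $Lip^{m,\alpha}(R)$, and

$$\|f^{(m)}\|_2^2=\tfrac13,\qquad\|f_J^{(m)}\|_2^2=\tfrac13(1-4^{-J}).$$

Since $\Delta_h(cf)=c^2\Delta_h(f)$, normalization to a density can be ignored.

Start with $N_1=1$. Once $f_J$ is fixed, Theorem 3.1(b) provides a power of two $h_J\le2^{-J}$ such that

$$r(h_J)\le8^{-J},\qquad h_J^{-m}\|\mathcal P_{h_J}f_J-f_J\|_2\le\kappa\|f_J^{(m)}\|_2+8^{-J}.$$

Then choose $N_{J+1}>N_J$ with $N_{J+1}^{-m}\|\eta\|_2\le8^{-J}h_J^m$.

These choices ensure that $\|f-f_J\|_2\le8^{-J}h_J^m$ for every $J$. As $I-\mathcal P_h$ is a contraction in $L_2(R)$,

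$$h_J^{-2m}\Delta_{h_J}(f)\le\big(\kappa\|f_J^{(m)}\|_2+2\cdot8^{-J}\big)^2-\frac{\kappa^2}3=-\frac{\kappa^2}3\,4^{-J}+O(8^{-J}).$$

The kernel has order $m$, so $\kappa>0$. Hence $|\Delta_{h_J}(f)|/(h_J^{2m}r(h_J))\to\infty$. ∎

The choice $r(h)=h^{2\alpha}$ disproves the bound $O(h^{2(m+\alpha)})$. The next example, which is independent of Theorem 3.1, shows that assuming compact support does not restore it.

**Example 1.** (Haar wavelet.) Here $m=1$, and $\mathcal P_h$ averages over the cells $[kh,(k+1)h)$. Let $f_0$ be a compactly supported $C^\infty$ density that is positive and linear on $[0,1]$, with slope $c>0$. Define

$$w(x)=1_{[0,1]}(x)\sum_{j\ge1}a_j\sin^3(2\pi2^jx),\qquad a_j=j^{-2}2^{-j(1+\alpha)}.$$

The function $1_{[0,1]}(x)\sin^3(2\pi2^jx)$ is $C^2$, with first and second derivatives of size $O(2^j)$ and $O(4^j)$. Its first derivative thus has $\alpha$-Hölder constant $O(2^{j(1+\alpha)})$. Summing over $j$ gives $w\in Lip^{1,\alpha}(R)$.

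Moreover $\int w=0$ and $\int f_0'w'=c\int w'=0$. So for small $\varepsilon>0$, the functions $f_\pm=f_0\pm\varepsilon w$ are compactly supported densities in $Lip^{1,\alpha}(R)$ with $\|f_+'\|_2=\|f_-'\|_2$. They have the same leading term in (1.2).

For $h=2^{-J}$ with $J\ge1$, we have in $L_2(0,1)$

$$f_0(x)-\mathcal P_hf_0(x)=ch\Big(\frac xh-\Big\lfloor\frac xh\Big\rfloor-\frac12\Big)=-ch\sum_{k\ge1}\frac{\sin(2\pi k2^Jx)}{\pi k}.$$

Since $\mathcal P_h$ is an orthogonal projection and $4\sin^3\theta=3\sin\theta-\sin3\theta$,

$$\Delta_h(f_-)-\Delta_h(f_+)=-4\varepsilon\langle f_0-\mathcal P_hf_0,\,w\rangle=\frac{4\varepsilon ch}{3\pi}\sum_{j\ge J}2^{J-j}a_j\ge\frac{4\varepsilon c}{3\pi}\,\frac{h^{2+\alpha}}{J^2}.$$

Thus, for any $\gamma>\alpha$, the two remainders cannot both be $O(h^{2+\gamma})$. This excludes $\gamma=2\alpha$. It also shows that the exponent $2+\alpha$, given by (3.5) for compactly supported densities, is sharp for the Haar kernel.

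The correction concerns only the remainder. The leading bias term, which is the one used in Huang's bandwidth and efficiency calculations, is unchanged.
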